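\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Pb}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Fixed Estimands from Machine-Learned Compliance Weights\\ through Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighting by estimated compliance can make instrumental variables (IV) estimates much more precise. But when treatment effects are heterogeneous and the weights are machine-learned, the usual standard errors refer to an estimand that changes with the realized assignment, possibly by many standard errors. Inference on a fixed target has so far relied on a linear first stage or on fast rates of convergence. We show that neither is needed. Every compliance learner can be replaced by leave-one-out weights whose hat matrix has operator norm at most $1+o(1)$ and which predict as well as the learner does on a slowly vanishing fraction of the sample. The resulting IV estimator is $\sqrt n$-consistent and asymptotically Normal for a convex average of complier effects that is fixed, given baseline covariates, before the instrument is assigned. Jackknife standard errors are valid. The learner need not converge, effects may vary arbitrarily, and compliers may be rare. With a consistent learner, the standard error exceeds that of oracle compliance weighting by a factor of at most one plus the ratio of the standard deviation of conditional effects to that of the residuals. Lower bounds show that an extra variance term is unavoidable, and that for arbitrary learners both conditioning on covariates and exponentially many refits are necessary. For penalized least squares, polynomially many refits suffice.
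\end{abstract}

\section{Introduction}

An instrument is informative about treatment effects only through the units whose treatment it changes. When baseline covariates predict who these compliers are, weighting by predicted compliance can greatly reduce the variance of an IV estimator. Coussens and Spiess (2021) show how to do this with machine learning. If cross-fitted weights converge in mean square, at any rate, then their estimator is asymptotically Normal and conventional standard errors apply.

That result concerns a random estimand: the local average treatment effect (LATE) weighted by whatever function the learner happened to return. Had the instrument been drawn again for the same units, the estimand would have been different. Since flexible learners converge slowly, the difference can be far larger than the standard error. Two correct analyses of the same design may then report disjoint confidence intervals. Coussens and Spiess obtain a nonrandom target when the variance of conditional effects is $O(1/n)$, and they do not expect $\sqrt n$-consistency for the limiting weighted LATE without some such restriction.

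In this paper we ask whether a moving target is the price of learning compliance flexibly, and show that it is not. We take as the target the LATE weighted by the \emph{expected} weights. This is a convex average of conditional complier effects that does not depend on the realized assignment. For a given learner it need not be estimable at the parametric rate. Our main finding is that every learner can be replaced by an essentially equally accurate one for which it is.

We begin with this replacement (Theorem~\ref{thm:stable}). The estimand depends on the weights through their inner product with the unknown vector of effect heterogeneity. We therefore need \emph{every} linear functional of the weights to fluctuate on the parametric scale, even though the weights as a whole converge slowly or not at all. Linear regression has this property because its hat matrix has norm one. We construct nonlinear weights with the same property, up to a vanishing error, for every possible data set.

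We then turn to inference (Theorem~\ref{thm:inference}). Write $\alpha_i$ for the compliance probability of unit $i$. As long as the learner improves on predicting zero by a fixed proportion, the estimator has mean-squared error of order $1/\sum_i\alpha_i^2$, as it would with known compliance. It is asymptotically Normal, and a jackknife gives valid standard errors.

To illustrate the cost, suppose that the learner is consistent and that conditional effects have a standard deviation of one tenth of the residual standard deviation. Then the interval for the fixed estimand is asymptotically at most ten percent longer than the interval of a researcher who knows every $\alpha_i$. This holds however slowly the learner converges and however irregular the effects are.

Finally, we show what cannot be improved (Section~\ref{sec:lower}). The extra variance term is unavoidable. For arbitrary learners, the estimand must be allowed to depend on the sample's covariates. And no black-box procedure with polynomially many refits can do what our construction does, which rules out bagging and repeated sample splitting with polynomially many resamples. Our general construction thus establishes what is statistically possible. It becomes polynomial when the learner is penalized least squares.

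\paragraph{Related literature.}
Compliance weighting goes back to Joffe and Brensinger (2003). Related proposals include Huntington-Klein (2020), Chen, Chen and Lewis (2020), and Abadie, Gu and Shen (2024). Data-dependent targets also appear in Hubbard et al.\ (2016) and Chernozhukov et al.\ (2017).

The closest work on fixed targets is Yu (2026), who documents the drift of the estimand with learned instruments and removes it with an orthogonal score. His target, the estimand of the true first stage, has the advantage of not depending on the learner. It requires a first-stage error of $o(n^{-1/4})$ and a product-rate condition involving the reduced form. For linear first stages, Lee (2018), Evdokimov and Koles\'ar (2018), and Ding and Yap (2026) provide inference under heterogeneous effects. Our estimand extends the conditional estimand that Evdokimov and Koles\'ar study for the jackknife IV estimator of Angrist, Imbens and Krueger (1999).

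Limit theorems for general learners typically assume a form of stability or locality (Bayle et al., 2020; Chen, Syrgkanis and Austern, 2022; Fava, 2026). Soloff, Barber and Willett (2024) show that bagging enforces stability of individual predictions. We need more, because small changes in many predictions can add up. Luo and Barber (2024) prove related limits on evaluating black-box algorithms.

Our construction borrows three ideas. The first is $Q$-aggregation and its oracle inequality (Audibert, 2004; Rigollet, 2012; Dai, Rigollet and Zhang, 2012; Mourtada et al., 2023). The second is to run a learner on all possible labelings (Hopkins et al., 2022). The third is Laplace noise, as used in differential privacy (Dwork et al., 2006).

\paragraph{Contribution.}
To our knowledge, this is the first procedure that inherits the accuracy of an arbitrary learner and gives uniformly valid $\sqrt n$ inference on a fixed weighted LATE, with no rate condition and no restriction on heterogeneity beyond bounded outcomes. The main technical contribution is that an arbitrary learner can be given a hat matrix of norm $1+o(1)$.

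\section{IV Estimation with Stabilized Compliance Weights}

In Section~\ref{sec:setup} we define the estimand. We construct the weights for an arbitrary learner in Section~\ref{sec:construction}, and for penalized least squares in Section~\ref{sec:pls}.

\subsection{Moving and fixed estimands}\label{sec:setup}

We work in the LATE model of Imbens and Angrist (1994) and condition on the covariates $X_1,\dots,X_n$. Units are independent but need not be identically distributed. We assume:
\begin{enumerate}
\item \underline{Exclusion}: $D_i=D_i(Z_i)\in\{0,1\}$ and $Y_i=Y_i(D_i)$.
\item \underline{Random assignment}: $Z_i$ is Bernoulli with known mean $p\in(0,1)$ and is independent of the potential treatments and outcomes.
\item \underline{Monotonicity}: $D_i(1)\ge D_i(0)$.
\item \underline{Bounded outcomes}: $|Y_i(0)|,|Y_i(1)|\le1$.
\end{enumerate}
The outcome may already have been residualized by a fixed function of the covariates. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\circ$ is the entrywise product, and $C$ denotes constants that depend only on $p$.

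Let $\alpha_i=\Pb(D_i(1)>D_i(0))$ and $\tau_i=\E[Y_i(1)-Y_i(0)\mid D_i(1)>D_i(0)]$, with $\tau_i=0$ if $\alpha_i=0$. Put
\[
H_i=\frac{Z_i-p}{p(1-p)},\qquad V_i=H_iD_i,\qquad b=\frac1{\min(p,1-p)}.
\]
Then $1\le|H_i|\le b$, $\E V_i=\alpha_i$ and $\E[H_iY_i]=\alpha_i\tau_i$. For weights $w\in[0,1]^n$, the weighted IV estimator and the weighted LATE are
\[
\hat\tau_w=\frac{\sum_iw_iH_iY_i}{\sum_iw_iV_i},\qquad
\tau_w=\frac{\sum_iw_i\alpha_i\tau_i}{\sum_iw_i\alpha_i}\in[-2,2].
\]
We clip $\hat\tau_w$ to $[-3,3]$ and set it to zero if its denominator is not positive. The oracle choice $w=\alpha$ has error of order $1/\|\alpha\|$. This is $n^{-1/2}$ in a fixed population, but we also allow $\|\alpha\|^2/n\to0$.

For estimated weights $\hat w$, we call $\tau_{\hat w}$ the moving estimand. The \emph{fixed estimand} is
\[
\bar\tau=\tau_{\bar w},\qquad \bar w=\E\hat w.
\]
The two can be far apart. Take two equally large groups with different treatment effects, whose compliance rates differ by $n^{-1/4}$. Suppose that the learner pools the groups unless their estimated rates differ by more than $n^{-1/4}$. This learner is consistent. Yet it pools about half of the time, and its decision shifts $\tau_{\hat w}$ by order $n^{-1/4}$.

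To describe learners in general, call $O_i=(Z_i,D_i)\in\mathcal O=\{0,1\}^2$ the record of unit $i$, and write $\varnothing$ for a blank record. A \emph{learner} is any map
\[
f:(\mathcal O\cup\{\varnothing\})^n\to[0,1]^n.
\]
It may use the covariates in any way. A randomized learner can be replaced by its mean, which lowers its risk. Let $S$ contain each unit independently with probability $\lambda$, and let $O^S$ be the records with those outside $S$ left blank. The out-of-sample risk at training fraction $\lambda$ is
\[
R_\lambda=\sum_i\E\big[(f_i(O^S)-\alpha_i)^2\mid i\notin S\big].
\]

\subsection{Stabilizing an arbitrary learner}\label{sec:construction}

Fix tuning parameters $\eps\in(0,1/2]$, $\ell\ge1$ and $0<\lambda\le\eps^5/\ell^2$. Set $s=b/\eps$ and $\beta=12s^2/\eps$, and let $\varphi(z)=e^{-|z|/s}/(2s)$. The weights are built in three steps.

\emph{Step 1: messages.} Each unit $j$ independently turns its record into a random message $M_j$ of one of three types.
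\begin{itemize}
\item With probability $1-4\lambda$ it \emph{validates} and sends $U_j=V_j+\zeta_j$, where $\zeta_j$ has density $\varphi$.
\item With probability $2\lambda$ it is \emph{active} and sends $a_j=\omega_j\mathbf 1_{O_j}\in\mathbb R^{\mathcal O}$. Here $\omega_j$ is uniform on $[0,2\ell]$ and $\mathbf 1_{o}$ is the indicator vector of $o$.
\item With probability $2\lambda$ it is \emph{silent} and sends $a_j=0$.
\end{itemize}
A blank record is handled by setting $V_j=0$ and $\mathbf 1_\varnothing=0$. Let $T$ be the set of units that do not validate.

\emph{Step 2: aggregation.} The messages define a distribution $\pi=\bigotimes_{j\in T}\pi_j$ over training sets $\theta$ that are blank outside $T$, by
\[
\pi_j(\varnothing)\propto1,\qquad \pi_j(o)\propto\exp(a_{j,o}-\ell)\quad(o\in\mathcal O).
\]
For a distribution $\rho$ over such training sets, with marginals $\rho_j$, write $u_\rho=\E_\rho f(\theta)$. With norms taken over the coordinates $i\notin T$, let
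\begin{align}
Q(\rho)&=(1-\eps)\|U-u_\rho\|^2+\eps\E_\rho\|U-f(\theta)\|^2,\notag\\
\Phi(\rho)&=Q(\rho)+\beta\KL(\rho\|\pi)+\beta\sum_{j\in T}\KL(\rho_j\|\pi_j).\label{eq:phi}
\end{align}
This function is continuous and strictly convex on a simplex, so it has a unique minimizer $\hat\rho$. Set $u_i=(u_{\hat\rho})_i$ for $i\notin T$ and $u_i=0$ for $i\in T$.

\emph{Step 3: leaving one out.} The \emph{stabilized weight} $\hat w_i$ is the expectation of $u_i$ over the messages, given the records, when unit $i$ is made to validate with $U_i=\zeta_i$.

Averaging $f(\theta)$ under $\pi$ would essentially be bagging. The program \eqref{eq:phi} instead tilts the bagging distribution toward fits that agree with the validation messages. Every record has positive probability under $\pi_j$, so the tilt can undo the influence of any training unit. The second entropy term makes the objective strongly convex in the marginals, which are the only quantities through which training units enter.

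Let $\hat w^{(-j)}$ be the weights computed with record $j$ left blank, and define the matrix of leave-one-out changes
\[
\Gamma_{ij}=\hat w_i-\hat w_i^{(-j)}.
\]
A linear smoother $\hat w=GV$ with hat matrix $G$ would have $\Gamma=G\diag(V)$.

\begin{theorem}[Every learner can be stabilized]\label{thm:stable}
For every learner and every $n$, the stabilized weights have the following properties.
\begin{enumerate}
\item[(a)] $\hat w_i\in[0,1]$, and $\hat w_i$ depends only on the records of the other units.
\item[(b)] For every distribution of the data,
\[
\E\|\hat w-\alpha\|^2\le R^*:=e^\eps R_\lambda+200\,b^2ne^{-\ell}.
\]
\item[(c)] There is a matrix $\hat J$, a function of the records, such that for every data set
\[
\|\hat J\|\le\frac1{1-\eps},\qquad\|\Gamma-\hat J\diag(V)\|\le C\eps.
\]
\end{enumerate}
\end{theorem}

With $\ell=\log n$, the additive term in (b) is $O(1/n)$ per unit, and any $\lambda=o(1/\log^2n)$ permits $\eps\to0$. If an additive loss of $o(1)$ per unit is acceptable, as it is when $\|\alpha\|^2$ is of order $n$, then $\lambda$ may tend to zero arbitrarily slowly.

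\subsection{Penalized least squares}\label{sec:pls}

The program \eqref{eq:phi} ranges over exponentially many training sets. This can be avoided when the learner minimizes a penalized sum of squares. Let $\mathcal F\subset[0,1]^n$ be a finite class, which may depend on the covariates, and let $\pi$ be a positive probability distribution on it. Set $\lambda=0$, so that all units validate. In Step 2, minimize $Q(\rho)+\beta\E_\rho\log(1/\pi(f))$ over distributions $\rho$ on $\mathcal F$.

\begin{proposition}[Stabilization by refitting]\label{prop:pls}
For these weights, Theorem~\ref{thm:stable} and the results of Section~\ref{sec:inference} hold with
\[
R^*=e^\eps\min_{f\in\mathcal F}\big\{\|f-\alpha\|^2+\beta\log(1/\pi(f))\big\}.
\]
With high probability, $\hat w$ and $\Gamma$ can be computed to any inverse-polynomial accuracy from polynomially many penalized least-squares fits over $\mathcal F$.
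\end{proposition}

Each fit uses the inflated response $u+(U-u)/\eps$, where $u$ is the current fit, so the procedure resembles boosting. As an example, let $\mathcal F$ consist of the trees with $k$ leaves on $d$ covariates, with leaf values on a grid of width $1/n$. Then $\log|\mathcal F|=O(k\log(nd))$. If $\alpha$ is such a tree, the weights are consistent for slowly vanishing $\eps$ as soon as $k\log(nd)=o(\|\alpha\|^2)$. By comparison, a risk bound of this order delivers the $n^{-1/4}$ rate used by orthogonal scores only when $k\log(nd)=o(\sqrt n)$.

\section{Estimation and Inference for the Fixed Estimand}\label{sec:inference}

We now study $\hat\tau=\hat\tau_{\hat w}$ with stabilized weights. Let $\psi_i(t)=H_i(Y_i-tD_i)$. Deleting unit $j$ changes the moment $\sum_i\hat w_i\psi_i(t)$ by
\[
\Delta_j(t)=\hat w_j\psi_j(t)+\sum_i\Gamma_{ij}\psi_i(t).
\]
The jackknife standard error is
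\[
\se=\frac{\|\Delta(\hat\tau)\|}{\sum_i\hat w_iV_i}.
\]
Dropping $\Gamma$ gives the conventional robust standard error.

To describe the limit, write $\psi_i=\psi_i(\bar\tau)$ and
\[
g_i=\E\psi_i=\alpha_i(\tau_i-\bar\tau),\qquad h=\E[\hat J]^\top g,\qquad\kappa=\ip{\alpha}{\bar w},\qquad\Omega=\sum_i\Var(\bar w_i\psi_i+h_iV_i).
\]
The vector $g$ measures effect heterogeneity, and $h_iV_i$ is the contribution of unit $i$ through learning. Let $\sigma_i^2=p(1-p)\E\psi_i^2$ denote the residual variation.

\begin{theorem}[Inference without rate conditions]\label{thm:inference}
Suppose that $\alpha\neq0$ and $R^*\le(1-r)\|\alpha\|^2$ for some $r>0$.
\begin{enumerate}
\item[(a)] For every $n$, $\ \E(\hat\tau-\bar\tau)^2\le C/(r^2\|\alpha\|^2)$.
\item[(b)] Take any sequence of distributions and learners with $p$ and $r$ fixed, $\eps\to0$, $\|\alpha\|\to\infty$ and $\liminf\Omega/\|\alpha\|^2>0$. Then
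\[
\frac{\kappa(\hat\tau-\bar\tau)}{\sqrt\Omega}\stackrel d\longrightarrow\mathcal N(0,1)
\]
and
\begin{equation}\label{eq:se}
(1+o_p(1))\frac{\sqrt\Omega}{\kappa}\le\se\le(1+o_p(1))\frac{(\sum_i\bar w_i^2\sigma_i^2)^{1/2}+\|g\|}{\sqrt{p(1-p)}\,\kappa}.
\end{equation}
Hence Normal intervals based on $\se$ cover $\bar\tau$ with at least their nominal probability in the limit.
\item[(c)] If in addition $\|g\|=o(\|\alpha\|)$, coverage is asymptotically exact, both with $\se$ and with the conventional standard error.
\end{enumerate}
The condition on $\Omega$ holds whenever $\E\Var(Y_i\mid O_i)$ is bounded away from zero.
\end{theorem}

The condition on $R^*$ says that the weights have an uncentered $R^2$ for compliance of at least $r$. In a fixed population with some compliers, even the sample compliance rate meets it. Since the sequence in (b) is arbitrary, the conclusions are uniform. The standard error can be conservative for the usual reason in conditional inference: it estimates the second moments of the summands and not their variances.

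The first term of the upper bound in \eqref{eq:se} has the form of the standard error in Coussens and Spiess (2021), with weights $\bar w$. The second term bounds the price of fixing the estimand. Part (c) shows that this price vanishes when heterogeneity vanishes at any rate.

\begin{corollary}[Comparison with the oracle]\label{cor:price}
In Theorem~\ref{thm:inference}(b), suppose that $R^*=o(\|\alpha\|^2)$. Then $\bar\tau-\tau_\alpha\to0$ and
\[
\se\le\frac{\sigma_\alpha+s_\alpha+o_p(1)}{\sqrt{p(1-p)}\,\|\alpha\|},\qquad
\sigma_\alpha^2=\frac{\sum_i\alpha_i^2\sigma_i^2}{\|\alpha\|^2},\qquad
s_\alpha^2=\frac{\sum_i\alpha_i^2(\tau_i-\tau_\alpha)^2}{\|\alpha\|^2}.
\]
\end{corollary}

The conventional standard error of the oracle estimator $\hat\tau_\alpha$ is asymptotically this expression without $s_\alpha$. We stress that our interval covers $\bar\tau$, which depends on the learner and the tuning parameters. The difference $\bar\tau-\tau_\alpha$ may vanish slowly, and we make no coverage claim for $\tau_\alpha$.

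\section{Lower Bounds}\label{sec:lower}

We first ask whether the learning term could be removed. Weights that follow compliance as it moves in the direction $g$ must also respond to noise in that direction.

\begin{proposition}[The learning term is necessary]\label{prop:sharp}
Let $g\in\mathbb R^n$. Let the law of each record be affine in $t\in[0,1]$, with $\alpha(t)=\alpha(0)+tg$ and total Fisher information at most $\mathcal I$. Suppose that weights $\hat w$ computed from the records satisfy $\|\E_t\hat w-\alpha(t)\|\le\eta\|g\|$ at $t=0$ and $t=1$. Then
\[
\sup_t\Var_t(\ip g{\hat w})^{1/2}\ge(1-2\eta)\|g\|^2/\sqrt{\mathcal I}.
\]
If the weights are stabilized, then $h(t)=\E_t[\hat J]^\top g$ satisfies
\[
\int_0^1\|h(t)-g\|^2\,dt\le(4\eta+C\eps)\|g\|^2+C\sqrt{\eps\mathcal I}\,\|g\|.
\]
\end{proposition}

If the path moves only $\Pb(D_i=1\mid Z_i=1)$ and record probabilities stay away from zero, then $\mathcal I=O(\|g\|^2)$. The first bound then has the same order as the learning term in \eqref{eq:se}. The second bound shows that consistency forces $h\approx g$ along most of the path. There the estimator has summands $\alpha_i\psi_i+g_iV_i$, the form that an orthogonal score would produce, although $g$ is never estimated.

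Next, we ask whether one could avoid conditioning on covariates, or stabilize a black box with few refits. Call an estimand \emph{faithful} to a learner if it is a weighted LATE with weights in $[0,1]$, and if these weights are within mean-squared distance $1/256$ of $\alpha$ whenever the learner's mean-squared error at training fraction $\lambda$ is at most $1/512$. By Theorem~\ref{thm:stable}(b), $\bar\tau$ is faithful once $\ell$ exceeds a constant. For population estimands, the averages over units in this definition are replaced by expectations over the covariates.

\begin{proposition}[Limits for arbitrary learners]\label{prop:limits}
Let $p=1/2$. There is an absolute constant $c>0$ such that the following hold when $\lambda n\ge1/c$.
\begin{enumerate}
\item[(a)] Under iid sampling, there are a covariate space and a learner such that every estimator of every faithful population estimand has worst-case root-mean-squared error at least $c\sqrt\lambda$.
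\item[(b)] Fix distinct covariates and let $2\le B\le e^{c\lambda n}$. Consider an estimator that accesses the learner only by evaluating it at $B$ adaptively chosen inputs. For every faithful estimand, its worst-case root-mean-squared error over learners and distributions is at least $c\sqrt{\lambda/\log B}$.
\end{enumerate}
Both bounds hold on families with $R_\lambda\le\frac49\|\alpha\|^2$ and $\|\alpha\|^2\ge n/16$.
\end{proposition}

On these same families, Theorem~\ref{thm:inference}(a) gives error $O(n^{-1/2})$ once $\ell$ exceeds a constant. By (a), a population estimand allows this rate only if the training size $\lambda n$ is bounded. By (b), a black-box procedure attains it only if the number of refits is exponential in $\lambda n$.

\section{Conclusion}

The precision gained from learning compliance does not require a target that moves with the assignment. Whatever a learner achieves on a slowly vanishing fraction of the sample can also be achieved by weights that behave, for inference, like those of a linear first stage. Given baseline covariates, the estimand is then fixed before the experiment is run, and the added uncertainty is bounded by the heterogeneity of effects. Our tuning constants are chosen for the proofs and are too conservative for direct use. Practical tuning, and population estimands for restricted classes of learners, remain open.

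\section*{References}
{\small\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Abadie, A., J. Gu and S. Shen (2024). Instrumental variable estimation with first-stage heterogeneity. \emph{J. Econometrics} 240.
\item Angrist, J., G. Imbens and A. Krueger (1999). Jackknife instrumental variables estimation. \emph{J. Appl. Econometrics} 14.
\item Audibert, J.-Y. (2004). Aggregated estimators and empirical complexity for least square regression. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 40.
\item Bayle, P., A. Bayle, L. Janson and L. Mackey (2020). Cross-validation confidence intervals for test error. \emph{NeurIPS}.
\item Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chen, J., D. Chen and G. Lewis (2020). Mostly harmless machine learning. arXiv:2011.06158.
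\item Chen, Q., V. Syrgkanis and M. Austern (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.
\item Chernozhukov, V., M. Demirer, E. Duflo and I. Fern\'andez-Val (2017). Generic machine learning inference on heterogeneous treatment effects in randomized experiments. arXiv:1712.04802.
\item Coussens, S. and J. Spiess (2021). Improving inference from simple instruments through compliance estimation. arXiv:2108.03726.
\item Dai, D., P. Rigollet and T. Zhang (2012). Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.} 40.
\item Ding, R. and L. Yap (2026). IV inference robust to weak identification and treatment effect heterogeneity. arXiv:2612.42488.
\item Dwork, C., F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.
\item Evdokimov, K. and M. Koles\'ar (2018). Inference in instrumental variables analysis with heterogeneous treatment effects. Working paper.
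\item Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.
\item Hopkins, M., D. Kane, S. Lovett and G. Mahajan (2022). Realizable learning is all you need. \emph{COLT}.
\item Hubbard, A., S. Kherad-Pajouh and M. van der Laan (2016). Statistical inference for data adaptive target parameters. \emph{Int. J. Biostat.} 12.
\item Huntington-Klein, N. (2020). Instruments with heterogeneous effects: bias, monotonicity, and localness. \emph{J. Causal Inference} 8.
\item Imbens, G. and J. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62.
\item Jaggi, M. (2013). Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}.
\item Joffe, M. and C. Brensinger (2003). Weighting in instrumental variables and G-estimation. \emph{Stat. Med.} 22.
\item Lee, S. (2018). A consistent variance estimator for 2SLS when instruments identify different LATEs. \emph{J. Bus. Econom. Statist.} 36.
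\item Luo, Y. and R. F. Barber (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
\item Mourtada, J., T. Va\v{s}kevi\v{c}ius and N. Zhivotovskiy (2023). Local risk bounds for statistical aggregation. arXiv:2306.17151.
\item Rigollet, P. (2012). Kullback--Leibler aggregation and misspecified generalized linear models. \emph{Ann. Statist.} 40.
\item Soloff, J., R. F. Barber and R. Willett (2024). Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.} 25.
\item Witsenhausen, H. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28.
\item Yu, F. (2026). Identification and inference with machine-learned instruments. arXiv:2607.17478.
\end{list}}

\appendix
\begin{center}\LARGE Appendix\end{center}

\section{General Results for Stabilized Weights}

Write $K_o$ for the law of a message given the record $o$, and let $L_j=(dK_\varnothing/dK_{O_j})(M_j)$. If $j$ validates, then $L_j=\varphi(U_j)/\varphi(U_j-V_j)\in[e^{-\eps},e^\eps]$. If $j$ is silent then $L_j=2$, and if $j$ is active then $L_j=0$. Given the data, the $L_j$ are independent with mean one and variance at most $(e^\eps-1)^2+4\lambda\le5\eps^2$.

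Let $c_i=1\{i\notin T\}L_i/(1-4\lambda)$. Then $\E[c_i\mid O]=1$ and $c_i\le e^\eps/(1-4\lambda)\le2$. A change of measure gives
\begin{equation}\label{eq:rep}
\hat w_i=\E[c_iu_i\mid O],\qquad\Gamma_{ij}=\E[c_iu_i(1-L_j)\mid O]\quad(i\ne j),\qquad\Gamma_{jj}=0.
\end{equation}

\begin{lemma}[Sensitivity and accuracy]\label{lem:basic}
(a) For fixed $T$, changing $(U,a)$ by $(\delta U,\delta a)$ changes $u$ by a vector $\delta u$ with
\[
(1-\eps)\|\delta u\|^2\le\ip{\delta U}{\delta u}+\tfrac\beta2\|\delta a\|^2.
\]
(b) $\sum_i\E[c_i(u_i-\alpha_i)^2]\le R^*$.
\end{lemma}

\begin{proof}
In this proof, vectors indexed by units are restricted to $i\notin T$. Let $m_\rho=(\rho_j(o))_{j\in T,o\in\mathcal O}$. Since $x\log x-x^2/2$ is convex on $[0,1]$, the function $\Phi(\rho)-(1-\eps)\|u_\rho\|^2-\frac\beta2\|m_\rho\|^2$ is convex. The minimizer therefore satisfies, for all $\rho$,
\begin{equation}\label{eq:growth}
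\Phi(\rho)\ge\Phi(\hat\rho)+(1-\eps)\|u_\rho-u\|^2+\tfrac\beta2\|m_\rho-m_{\hat\rho}\|^2.
\end{equation}

(a) Up to terms free of $\rho$, the pair $(U,a)$ enters $\Phi$ only through $-2\ip U{u_\rho}-2\beta\ip a{m_\rho}$. Apply \eqref{eq:growth} to each of the two problems at the minimizer of the other, and add:
\[
2(1-\eps)\|\delta u\|^2+\beta\|\delta m\|^2\le2\ip{\delta U}{\delta u}+2\beta\ip{\delta a}{\delta m}.
\]
Now use $2\ip{\delta a}{\delta m}\le\|\delta a\|^2+\|\delta m\|^2$.

(b) Condition on $T$ and on the records and messages of the units in $T$. Let $\rho^0$ be the product distribution obtained by conditioning $\pi_j$ on $\{\varnothing,O_j\}$ for active $j$, and on $\{\varnothing\}$ for silent $j$. Each of the two entropy terms in $\Phi(\rho^0)$ is at most $4\beta e^{-\ell}|T|$.

Write $u^0=u_{\rho^0}$ and $\xi=U-\alpha$. We have $Q(\rho)=\|U-u_\rho\|^2+\eps\E_\rho\|f-u_\rho\|^2$. Insert this into \eqref{eq:growth} at $\rho^0$, and use $1-\eps\ge\eps$ and $\E_{\hat\rho}\|f-u\|^2+\|u-u^0\|^2=\E_{\hat\rho}\|f-u^0\|^2$. This gives
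\[
\|u-\alpha\|^2\le\E_{\rho^0}\|f-\alpha\|^2+8\beta e^{-\ell}|T|+\E_{\hat\rho}W-\beta\KL(\hat\rho\|\pi),
\]
where $W(\theta)=2\ip\xi{f(\theta)-u^0}-\eps\|f(\theta)-u^0\|^2$. By the variational formula for relative entropy, the last two terms together are at most $\beta\log\E_\pi e^{W/\beta}$.

Under our conditioning, $\pi$ and $u^0$ are fixed and the $\xi_i$ are independent with mean zero. For $|t|\le1/(2s)$,
\[
\E e^{t\xi_i}\le e^{b^2t^2/2}/(1-s^2t^2)\le e^{3s^2t^2}.
\]
Taking $t=2(f_i(\theta)-u_i^0)/\beta$ and using $\beta=12s^2/\eps$ shows that $\E e^{W(\theta)/\beta}\le1$ for each $\theta$. By Jensen's inequality, $\E\log\E_\pi e^{W/\beta}\le0$.

Now remove the conditioning. Under $\rho^0$, an active unit contributes its true record with probability $1/(1+e^{\ell-\omega_j})$, which has mean $1/2$. Given $i\notin T$, a draw from $\rho^0$ is thus distributed as $O^S$ given $i\notin S$. Hence
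\[
\E\sum_{i\notin T}(u_i-\alpha_i)^2\le(1-4\lambda)R_\lambda+32\beta\lambda ne^{-\ell}.
\]
Multiply by the bound on $c_i$, and note that $64\beta\lambda\le768b^2\eps^2\le200b^2$.
\end{proof}

Given the records and the message types, Lemma~\ref{lem:basic}(a) shows that $u$ is Lipschitz in $(U,\omega)$, and $(U,\omega)$ has a density. So the Jacobians $J=\partial u/\partial U$ and $J'=\partial u/\partial\omega$ exist almost surely. We pad them with zeros to $n\times n$ matrices and define $\hat J=\E[J\mid O]$. Let $e_j$ be the $j$th unit vector.

\begin{lemma}[Hat matrix]\label{lem:hat}
$\|J\|\le1/(1-\eps)$, $\ \E\|Je_j\|^2\le\eps$ for all $j$, and $\|\Gamma-\hat J\diag(V)\|\le C\eps$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic}(a) gives $\|J'\|^2\le\beta$ and $(1-\eps)\|Jx\|^2\le x^\top Jx$ for all $x$. Thus $\|J\|\le1/(1-\eps)$ and $\|Je_j\|^2\le2J_{jj}$. As a function of $U_j$, the coordinate $u_j$ is nondecreasing with values in $[0,1]$, so $\int J_{jj}\,dU_j\le1$. Since $\varphi\le1/(2s)$,
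\begin{equation}\label{eq:diag}
0\le\E[J_{jj}\mid O]\le\eps/(2b).
\end{equation}
This proves the first two claims.

For $i\ne j$, fix all messages other than $M_j$, which also fixes $c_i$. Viewing $u_i$ as a function of $M_j$,
\begin{align*}
\int u_i\,d(K_{O_j}-K_\varnothing)={}&(1-4\lambda)\int[u_i(V_j+z)-u_i(z)]\varphi(z)\,dz\\
&+\frac{2\lambda}{2\ell}\int_0^{2\ell}[u_i(\omega\mathbf 1_{O_j})-u_i(0)]\,d\omega.
\end{align*}
By the fundamental theorem of calculus and Fubini's theorem, this equals the $K_{O_j}$-expectation of $V_jJ_{ij}d_j+J'_{ij}y_j$, where
\[
d_j=1\{j\notin T\}\frac{\int_0^1\varphi(U_j-tV_j)\,dt}{\varphi(U_j-V_j)},\qquad y_j=1\{j\text{ active}\}(2\ell-\omega_j).
\]
The diagonal of $J'$ vanishes because $u_j=0$ for $j\in T$. Writing $J^\circ$ for $J$ with its diagonal set to zero, we get
\[
\Gamma=\E[\diag(c)J^\circ\diag(d)\mid O]\diag(V)+\E[\diag(c)J'\diag(y)\mid O].
\]
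The rows and columns of $J$ in $T$ vanish, and $|c_i-1|,|d_i-1|\le C\eps$ outside $T$. Together with \eqref{eq:diag}, this puts the first term within $C\eps$ of $\hat J\diag(V)$.

For the second term, take a unit vector $x$. We have $\E[y_j^2\mid O]\le8\lambda\ell^2$, so by Cauchy--Schwarz
\[
\sum_j\E\big[y_j(J'^\top(c\circ x))_j\mid O\big]^2\le8\lambda\ell^2\,\E\big[\|J'^\top(c\circ x)\|^2\mid O\big]\le32\lambda\ell^2\beta\le C\eps^2.\qedhere
\]
\end{proof}

The next result linearizes any sum weighted by $\hat w$.

\begin{lemma}[Weighted sums]\label{lem:linear}
Let $A_i$ be a function of the data of unit $i$, with $|A_i|\le3b$ and mean $g_i$. Put $h=\E[J]^\top g$ and $N=\|\alpha\|^2+R^*$. Then $\|h\|\le\|g\|/(1-\eps)$, $\ \max_jh_j^2\le\eps\|g\|^2$, and
\begin{align}
\E\|\hat w-\bar w\|^2&\le C\eps N,\label{eq:l1}\\
\E\|\Gamma^\top A-h\circ V\|^2&\le C\eps(N+\|g\|^2),\label{eq:l2}\\
\Var\big(\ip{\hat w}A-\ip{\bar w}A-\ip hV\big)&\le C\eps(N+\|g\|^2).\label{eq:l3}
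\end{align}
Moreover, for every $g\in\mathbb R^n$ and $h=\E[J]^\top g$,
\begin{equation}\label{eq:l4}
\Var(\ip{\hat w}g-\ip hV)\le C\eps\|g\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $h$ follow from Lemma~\ref{lem:hat}, since $h_j=\E\ip g{Je_j}$. Lemma~\ref{lem:basic}(b) and Jensen's inequality give
\begin{equation}\label{eq:N}
\E\|\hat w\|^2\le\sum_i\E[c_iu_i^2]\le2N.
\end{equation}

\emph{Step 1: averaging over messages contracts variances.} For any square-integrable function $G$ of the messages,
\begin{equation}\label{eq:contract}
\Var(\E[G\mid O])\le2\eps\E G^2.
\end{equation}
This is an instance of the tensorization of maximal correlation (Witsenhausen, 1975), and we give a direct argument. Let $K_*$ be the law of a validation message with density $\varphi$. Then $K_o\ge(1-q)K_*$ for all $o$, where $q=1-(1-4\lambda)e^{-\eps}\le2\eps$. So the messages can be generated by drawing an independent set $\mathcal S$ that contains each unit with probability $q$, and letting $M_j$ depend on $O_j$ only if $j\in\mathcal S$.

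For fixed $\mathcal S$, let $G_{\mathcal S,\mathcal A}$ be the component of $\E[G\mid\mathcal S,O]$ indexed by the set $\mathcal A$ in the orthogonal (Hoeffding) decomposition with respect to the independent records. It vanishes unless $\mathcal A\subset\mathcal S$. For nonempty $\mathcal A$, Cauchy--Schwarz gives $\E(\E_{\mathcal S}G_{\mathcal S,\mathcal A})^2\le q\E G_{\mathcal S,\mathcal A}^2$. Summing over $\mathcal A$ proves \eqref{eq:contract}.

Apply \eqref{eq:contract} with $G=\int u_j\,dK_*(M_j)$. Then $\E[G\mid O]=\hat w_j$ and $\E G^2\le\E[c_ju_j^2]$. With \eqref{eq:N}, this proves \eqref{eq:l1}.

\emph{Step 2: the mean of $A$.} By Lemma~\ref{lem:hat}, $\|\Gamma^\top g-(\hat J^\top g)\circ V\|\le C\eps\|g\|$. Applying \eqref{eq:contract} to each coordinate of $J^\top g$ gives $\E\|\hat J^\top g-h\|^2\le8\eps\|g\|^2$. Hence, for every $g$,
\begin{equation}\label{eq:signal}
\E\|\Gamma^\top g-h\circ V\|^2\le C\eps\|g\|^2.
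\end{equation}

\emph{Step 3: the noise in $A$.} Let $F=\sum_ic_i(A_i-g_i)u_i$. For every bounded function $k$,
\[
\E[c_i(A_i-g_i)k(M_i)]=\E[A_i-g_i]\int k\,dK_*=0.
\]
Thus, given all messages, the variables $c_i(A_i-g_i)$ are independent with mean zero. Since $u$ is a function of the messages, \eqref{eq:N} gives $\E F^2\le CN$. By \eqref{eq:rep},
\[
(\Gamma^\top(A-g))_j=\E[F(1-L_j)\mid\text{data}]-(A_j-g_j)\E[c_ju_j(1-L_j)\mid O].
\]
Given the data, the $1-L_j$ are orthogonal with variance at most $5\eps^2$. By Bessel's inequality, the squares of the first terms sum to at most $5\eps^2\E[F^2\mid\text{data}]$. The second term is at most $C\eps\hat w_j$ in absolute value, because $c_j=0$ unless $j$ validates. So $\E\|\Gamma^\top(A-g)\|^2\le C\eps^2N$. With \eqref{eq:signal}, this proves \eqref{eq:l2}.

\emph{Step 4: linearization.} The Efron--Stein inequality states that $\Var G\le\sum_j\E(G-G_j)^2$ whenever $G$ is a function of independent units and $G_j$ does not depend on unit $j$ (Boucheron et al., 2013, Theorem 3.1). Let $G$ be the variable in \eqref{eq:l3}. Obtain $G_j$ by leaving record $j$ blank and dropping the $j$th summands. Then
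\[
G-G_j=(\hat w_j-\bar w_j)A_j+(\Gamma^\top A)_j-h_jV_j,
\]
so \eqref{eq:l3} follows from \eqref{eq:l1} and \eqref{eq:l2}. For the variable in \eqref{eq:l4}, leaving record $j$ blank changes it by $(\Gamma^\top g)_j-h_jV_j$. So \eqref{eq:l4} follows from \eqref{eq:signal}.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Part (a) holds by construction. By \eqref{eq:rep} and Jensen's inequality, $(\hat w_i-\alpha_i)^2\le\E[c_i(u_i-\alpha_i)^2\mid O]$, so (b) follows from Lemma~\ref{lem:basic}(b). Part (c) follows from Lemma~\ref{lem:hat}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pls}]
Now $T$ is empty. Inequality \eqref{eq:growth} holds without its last term. Hence $u$ is unique and Lemma~\ref{lem:basic}(a) holds with $\delta a=0$. In the proof of Lemma~\ref{lem:basic}(b), take $\rho^0$ to be a point mass at $f$ and use $\E_{\hat\rho}\log(1/\pi)\ge\KL(\hat\rho\|\pi)$. This gives $\E\|u-\alpha\|^2\le\|f-\alpha\|^2+\beta\log(1/\pi(f))$, and $c_i\le e^\eps$. All later arguments use the program only through Lemma~\ref{lem:basic}.

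For computation, apply the Frank--Wolfe algorithm. At a current fit $u$, minimizing the linearized objective amounts to minimizing
\[
\eps\|u+(U-u)/\eps-f\|^2+\beta\log(1/\pi(f))
\]
over $f\in\mathcal F$. After $k$ steps the optimality gap is at most $2/(k+2)$ times the curvature constant (Jaggi, 2013, Theorem 1), which here is at most $2n$. By \eqref{eq:growth}, the squared error in $u$ is at most $8n/(k+2)$. Each $\hat w_i$ and $\hat w_i^{(-j)}$ is the mean of a variable in $[0,1]$ over Laplace noise. By Hoeffding's inequality, polynomially many draws suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
From $\|\bar w-\alpha\|^2\le(1-r)\|\alpha\|^2$ we get
\[
\kappa\ge r\|\alpha\|^2/2,\qquad r\|\alpha\|/2\le\|\bar w\|\le2\|\alpha\|.
\]
Also $\|g\|\le4\|\alpha\|$ and $N\le2\|\alpha\|^2$. Since $\hat w_i$ is independent of unit $i$, we have $\E\ip{\hat w}\psi=\ip{\bar w}g=0$ and $\E\ip{\hat w}V=\kappa$. By Lemma~\ref{lem:linear} with $A=\psi$ and with $A=V$, both sums have variance at most $C\|\alpha\|^2$.

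(a) On the event $\ip{\hat w}V\ge\kappa/2$, we have $|\hat\tau-\bar\tau|\le2|\ip{\hat w}\psi|/\kappa$. By Chebyshev's inequality, the complement has probability at most $C\|\alpha\|^2/\kappa^2$, and there $|\hat\tau-\bar\tau|\le5$. This gives the bound.

(b) Let $\chi_i=\bar w_i\psi_i+h_iV_i$. These variables are independent, with $\sum_i\E\chi_i^2\le C\|\alpha\|^2$ and
\[
\max_i|\chi_i|\le C(1+\sqrt\eps\,\|\alpha\|)=o(\sqrt\Omega).
\]
By \eqref{eq:l3}, $\ip{\hat w}\psi=\sum_i(\chi_i-\E\chi_i)+o_p(\sqrt\Omega)$. Also $\ip{\hat w}V/\kappa\to1$ in probability, and clipping is inactive with probability tending to one. The Lindeberg central limit theorem gives the Normal limit.

By \eqref{eq:l1} and \eqref{eq:l2}, $\|\Delta(\bar\tau)-\chi\|=o_p(\|\alpha\|)$. The same bounds with $A=V$ show that $\|\hat w\circ V\|$ and $\|\Gamma^\top V\|$ are $O_p(\|\alpha\|)$. Since $\hat\tau-\bar\tau=o_p(1)$, it follows that $\|\Delta(\hat\tau)-\chi\|=o_p(\sqrt\Omega)$. The bound on $\max_i|\chi_i|$ gives $\Var\|\chi\|^2=o(\Omega^2)$. Therefore
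\[
\kappa^2\se^2=(1+o_p(1))\sum_i\E\chi_i^2,\qquad\sum_i\E\chi_i^2=\Omega+\|\bar w\circ g+h\circ\alpha\|^2.
\]
This proves the lower bound in \eqref{eq:se}. The upper bound follows from Minkowski's inequality, $\E V_i^2\le\E H_i^2=1/(p(1-p))$ and $\|h\|\le\|g\|/(1-\eps)$.

(c) Here $\|\bar w\circ g+h\circ\alpha\|\le3\|g\|=o(\sqrt\Omega)$, so coverage is exact. By \eqref{eq:l2} and the bound on $\|\Gamma^\top V\|$, we have $\|\Gamma^\top\psi(\hat\tau)\|=o_p(\sqrt\Omega)$. So $\Gamma$ may be dropped.

Finally, conditioning on the records shows that $\Omega\ge\sum_i\bar w_i^2\E[H_i^2\Var(Y_i\mid O_i)]$. Since $|H_i|\ge1$ and $\|\bar w\|\ge r\|\alpha\|/2$, the last claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Now $\|\bar w-\alpha\|=o(\|\alpha\|)$, so $\kappa/\|\alpha\|^2\to1$ and
\[
\bar\tau-\tau_\alpha=\frac1\kappa\sum_i(\bar w_i-\alpha_i)\alpha_i(\tau_i-\tau_\alpha)\to0.
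\]
Hence $\|g\|/\|\alpha\|=s_\alpha+o(1)$. The $\sigma_i$ are bounded, so the claim follows from \eqref{eq:se}.
\end{proof}

The last two proofs use the Cram\'er--Rao inequality in the following form. Along a smooth path of distributions on a finite sample space, with Fisher information $\mathcal I(t)$, the derivative of $\E_tG$ is the covariance of the statistic $G$ with the score. Hence, also for randomized $G$,
\begin{equation}\label{eq:cr}
|\E_{t_1}G-\E_0G|\le\sup_t\Var_t(G)^{1/2}\int_0^{t_1}\sqrt{\mathcal I(t)}\,dt.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By assumption, $\E_1\ip g{\hat w}-\E_0\ip g{\hat w}\ge(1-2\eta)\|g\|^2$, so \eqref{eq:cr} gives the first claim. The covariance of $V_i$ with the score is $g_i$. By \eqref{eq:l4}, the derivative of $\E_t\ip g{\hat w}$ is therefore within $C\sqrt{\eps\mathcal I}\|g\|$ of $\ip{h(t)}g$. Integrating,
\[
\int_0^1\ip{h(t)}g\,dt\ge(1-2\eta)\|g\|^2-C\sqrt{\eps\mathcal I}\,\|g\|.
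\]
Now expand $\|h(t)-g\|^2$ and use $\|h(t)\|\le\|g\|/(1-\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
In both parts, compliance can be learned only with a key. We move along a short path on which the key becomes available.

\emph{A common family.} Describe a unit by signs $\gamma,k,\varsigma\in\{\pm1\}$ and a number $t\in[0,1/16]$. It is a complier with probability $\alpha=1/2+\gamma/4$, an always-taker with probability $(1-\alpha)/2+tk$, and otherwise a never-taker. All potential outcomes are Bernoulli$(1/2)$, except that $Y(1)$ has mean $1/2+\varsigma\gamma/(8\alpha)$ for compliers. Then
\[
\alpha\tau=\varsigma\gamma/8,\qquad\E[2D-1]=2tk.
\]
The probabilities of $(Z,D,Y)$ are at least $1/64$ and are affine in $t$. Their average over $\gamma$ does not depend on $\varsigma$. The values of $\varsigma$ and $t$ are common to all units. The signs $\gamma$ vary with the covariate, and we average over them as independent uniform signs.

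Our learners return either $\alpha$ or the constant $1/4$. Since $(\alpha-1/4)^2\le\frac49\alpha^2$, the final claim of the proposition holds. If a learner returns $\alpha$ with probability at least $1-1/128$, its mean-squared error is at most $1/512$.

\emph{The paths.} For (a), set $t=0$ and $n'=10^4n^2$. The covariate consists of an index $I$, uniform on $\{1,\dots,n'\}$, and an independent tag. The unit's sign is $\gamma_I$. The tag equals the whole vector $(\gamma_1,\dots,\gamma_{n'})$ with probability $q$ and is empty otherwise. The learner returns $\alpha$ if some training unit has a nonempty tag, and $1/4$ otherwise.

Let $q$ run from $0$ to $10/(\lambda(n-1))\le1/2$. At the end of this path, the learner fails with probability at most $e^{-10}$. The Fisher information is $n/(q(1-q))$, so the integral in \eqref{eq:cr} is at most $\Lambda=C/\sqrt\lambda$. At $q=0$, the laws of the data for $\varsigma=\pm1$, averaged over $\gamma$, agree on the event that no index repeats. This event has probability at least $1-10^{-4}$.

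For (b), give unit $i$ its own signs $\gamma_i$ and $k_i$, and average over uniform $k$ as well. Put $m=\lfloor\lambda(n-1)/2\rfloor$ and $t_1^2=2\log(10^4B)/m$. For $c$ small enough, $t_1\le1/16$. The learner returns $\alpha$ if its input has at least $m$ nonblank records and the first $m$ of them satisfy $\sum_jk_j(2D_j-1)\ge t_1m$. Otherwise it returns $1/4$.

Let $t$ run from $0$ to $t_1$, holding this learner fixed. At the end of the path, the Chernoff and Hoeffding inequalities bound its failure probability by $e^{-m/4}+10^{-4}\le1/128$. The Fisher information is at most $Cn$, so the integral in \eqref{eq:cr} is at most $\Lambda=C\sqrt{\log(B)/\lambda}$.

At $t=0$ the data are independent of $k$. Run the estimator with the constant learner $1/4$. Its $B$ queries are then independent of $k$, and each passes the threshold with probability at most $e^{-t_1^2m/2}=10^{-4}/B$. So this run agrees with the true run with probability at least $1-10^{-4}$. Its law, averaged over $\gamma$, does not depend on $\varsigma$.

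\emph{Conclusion.} Let $\mathcal E$ be the worst-case root-mean-squared error. We may clip the estimator to $[-2,2]$. Consider the difference between its means under $\varsigma=1$ and $\varsigma=-1$, averaged over the signs. In both parts, this difference is at most $10^{-3}$ at the start of the path.

At the end of the path, faithful weights $w$ are within root-mean-squared distance $1/16$ of $\alpha$. Except with probability $e^{-n/128}$, the average of the signs $\gamma$ is at least $-1/8$. In that case the average of $\gamma w$ is at least $1/4-1/16-1/16=1/8$, and so $\varsigma\tau_w\ge1/64$. The difference of means is therefore at least $1/32-5e^{-n/128}-2\mathcal E$.

By \eqref{eq:cr}, the difference changes by at most $2\mathcal E\Lambda$ along the path. Since $n\ge1/c$ is large, $2\mathcal E(1+\Lambda)\ge1/64$. This proves both bounds.
\end{proof}

\end{document}
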